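# The Exact Fraction of a Return Level That One Stationary Policy Can Guarantee from All Initial States

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Much of the practical value of Markov decision processes (MDPs) comes from stationary policies, which are fixed tables assigning an action to each state. Expectation criteria usually admit optimal policies of this kind. Reliability criteria do not. If a reservoir or a portfolio must produce a total return $W$ above a level $l$ with the greatest probability, then the best action depends on how much has been produced so far. Such systems are nevertheless often run from a fixed table, and their specifications must hold from every initial state. It is therefore important to know how much such a table can guarantee.

References [1–5] established optimality equations for threshold probabilities, and [6] showed that the exact problem is PSPACE-hard. For the first arrival return, Yu, Lin, and Yan [1] proved that a policy which is optimal at all levels and from all states can be taken deterministic and stationary, provided that it exists. In their experiments it seldom did, and their optimal policies for a single level depend on the history.

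Exponential utilities do have optimal policies that ignore the accumulated reward [7]. They are essentially the only criteria that dynamic programming can optimize on the original state space [8]. References [9, 10] used them, through Chernoff's inequality, as substitutes for quantiles and tail probabilities. These two works are the closest to ours. To our knowledge, the best guarantee that a stationary policy can give relative to the true optimum has not been determined.

In this paper it is determined exactly, for models with countably many states, finite action sets, running rewards bounded away from zero, and nonnegative exit rewards. Let $0<\beta\le\alpha<1$. We ask for one stationary policy with the following property: from every state where some policy exceeds $l$ with probability at least $\alpha$, it exceeds $cl$ with probability at least $\beta$. The largest $c$ for which every model has such a policy is

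$$C(\alpha,\beta)=\max_{\lambda\in\mathbb R}\ \frac1\lambda\log\frac{1-\alpha+\alpha e^{\lambda}}{1-\beta+\beta e^{\lambda}},\tag{1}$$

where the value at $\lambda=0$ is $\alpha-\beta$. A deterministic policy attains this fraction, whatever the size of the model. Every larger fraction fails in some finite model, even for randomized policies that know the stage number.

The answer changes if the initial state is prescribed, or if the stationary policy is drawn once by lottery. Without these devices, the worst loss of probability in passing from the level $l$ to the level $cl$, $0<c<1$, is exactly $c$. With either of them it lies between $\frac c2\,2^{-1/c}$ and $1/(e^{1/(ec)}-1)$.

The model is described in Section 2. The policies that attain (1) are constructed in Section 3. Section 4 introduces a universal model and proves an ordering property for each of its stationary policies. This property is used in Section 5 to show that (1) cannot be improved, and that no positive fraction can be guaranteed at all levels at once. Lotteries and prescribed initial states are treated in Section 6. An algorithm for finite models and numerical values are given in Section 7.

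## 2. MODEL DESCRIPTION

We use the model of [1], with finite action sets. The countable *state space* $S$ is divided into a *target set* $S_0$ and a set $S_1$ of running states. In $i\in S_1$, an action $a$ from the finite set $A(i)$ earns the *running reward* $r(i,a)\ge r_{\min}>0$ and moves the system to $j$ with probability $q(j\mid i,a)$. On its first arrival at a state $i\in S_0$, the system earns the *exit reward* $r_0(i)\ge0$ and stops. Rewards are bounded. The *return* $W$ is the sum of all rewards, and is infinite if the target is never reached.

A general policy may randomize and use the whole history. It is *Markov* if its possibly randomized decision depends only on the stage and the current state. It is *stationary* if this decision depends only on the current state. A deterministic stationary policy is identified with its decision function $f$. Let

$$V_i(\pi,x)=P_i^\pi\{W>x\},\qquad V_i^*(x)=\sup_\pi V_i(\pi,x).$$

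Both functions equal 1 for $x<0$. For $i\in S_0$, both equal the indicator of $r_0(i)>x$. For $i\in S_1$, conditioning on the first transition gives [1, Theorems 1 and 8]

$$V_i(f,x)=\sum_j q(j\mid i,f(i))\,V_j\big(f,x-r(i,f(i))\big),\tag{2}$$

$$V_i^*(x)=\max_{a\in A(i)}\sum_j q(j\mid i,a)\,V_j^*\big(x-r(i,a)\big).\tag{3}$$

*Induction on the level* will mean induction on $\lfloor x/r_{\min}\rfloor$.

Fix reliabilities $0<\beta\le\alpha<1$. A policy $\pi$ *retains the fraction $c$ of the level $l>0$* if

$$V_i^*(l)\ge\alpha\ \Longrightarrow\ V_i(\pi,cl)\ge\beta,\qquad\forall i\in S.\tag{4}$$

As in the definition of optimality in [1], one policy has to serve all initial states.

For $\lambda\ne0$, $z\in\mathbb R$, and $t\in[0,1]$, let

$$u_\lambda(z)=\frac{e^{\lambda z}-1}{e^\lambda-1},\qquad K_\lambda(t)=\frac1\lambda\log(1-t+te^\lambda),$$

and let $u_0(z)=z$, $K_0(t)=t$. The function $u_\lambda$ is strictly increasing and fixes 0 and 1. Its inverse on $[0,1]$ is $K_\lambda$, and

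$$u_\lambda(y+z)=u_\lambda(y)+e^{\lambda y}u_\lambda(z),\qquad y,z\in\mathbb R.\tag{5}$$

In this notation $C(\alpha,\beta)=\max_\lambda[K_\lambda(\alpha)-K_\lambda(\beta)]$. The subscript $\lambda$ is dropped when it is fixed.

*Property 1.* The maximum in (1) is attained, $\alpha-\beta\le C(\alpha,\beta)<1$, and $C$ is continuous.

*Proof.* For $0<t<1$, $K_\lambda(t)$ lies in $(0,1)$ and is continuous in $\lambda$. It tends to 1 as $\lambda\to+\infty$ and to 0 as $\lambda\to-\infty$. This gives the first two assertions. Continuity follows from the bound $0\le K_\lambda'(t)\le1/\min\{t,1-t\}$, which is uniform in $\lambda$. ∎

## 3. CAPPED EXPONENTIAL UTILITIES AND THEIR STATIONARY POLICIES

In this section a stationary policy is obtained from the recursion of Howard and Matheson [7], with the utility cut off at the level $l$ at every stage. The cut prevents a rare and very large return from outweighing a reliable one.

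Fix $\lambda$, and divide all rewards by $l$, so that $l=1$. For $w:S\to[0,1]$, let

$$Q_aw(i)=u(r(i,a))+e^{\lambda r(i,a)}\sum_jq(j\mid i,a)\,w(j),\qquad Qw(i)=\max_{a\in A(i)}Q_aw(i).$$

The *capped equation* is

$$w(i)=\min\{1,u(r_0(i))\},\quad i\in S_0;\qquad w(i)=\min\{1,Qw(i)\},\quad i\in S_1.\tag{6}$$

Its iterates starting from $w=0$ increase to a solution, by monotone convergence and the finiteness of $A(i)$. A decision function $f$ is a *capped policy* for $(l,\lambda)$ if, for some solution $w$ of (6), $Q_{f(i)}w(i)=Qw(i)$ for all $i\in S_1$.

**THEOREM 1.** *If $f$ is a capped policy for $(l,\lambda)$, then*

$$K_\lambda\big(V_i(f,cl)\big)\ \ge\ K_\lambda\big(V_i^*(l)\big)-c,\qquad\forall i\in S,\ c\ge0.\tag{7}$$

*Proof.* Let $l=1$. We prove by induction on the level that

$$u(y)V_i^*(y)\le w(i),\qquad0\le y\le1,\tag{8}$$

$$w(i)\le u(x)+e^{\lambda x}V_i(f,x),\qquad x\ge0.\tag{9}$$

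Inequality (8) is clear on $S_0$. For $i\in S_1$, let $a$ attain the maximum in (3) at $y$, and put $r=r(i,a)$. The left side of (8) is at most 1, so it suffices to bound it by $Q_aw(i)$. If $r>y$, then $Q_aw(i)\ge u(r)\ge u(y)$. If $r\le y$, then (5) and the induction hypothesis give

$$u(y)V_i^*(y)\le u(r)+e^{\lambda r}\sum_jq(j\mid i,a)\,u(y-r)V_j^*(y-r)\le Q_aw(i).$$

If $V_i(f,x)=1$, the right side of (9) is $u(x+1)\ge1$. Two cases remain. If $i\in S_0$ and $r_0(i)\le x$, then $w(i)\le u(x)$. If $i\in S_1$ and $r=r(i,f(i))\le x$, then

$$w(i)\le u(r)+e^{\lambda r}\sum_jq(j\mid i,f(i))\big[u(x-r)+e^{\lambda(x-r)}V_j(f,x-r)\big].$$

By (2) and (5), this is (9).

Taking $y=1$ and $x=c$ yields $V_i^*(1)\le u\big(c+K(V_i(f,c))\big)$, which is (7). ∎

**COROLLARY 1.1.** *If $\lambda$ attains the maximum in (1), then every capped policy for $(l,\lambda)$ retains the fraction $C(\alpha,\beta)$ of $l$.*

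**COROLLARY 1.2.** *A capped policy $f$ for $(l,0)$ satisfies $V_i(f,cl)\ge V_i^*(l)-c$ for all $i\in S$ and $c\ge0$.*

## 4. A UNIVERSAL MODEL AND ITS ORDERING PROPERTY

A converse to Corollary 1.1 must cover all policies, including those that come from no utility function. We therefore build a model that offers a choice between any two of its own states, and we study an arbitrary stationary policy in it. Zero running rewards are allowed for the moment. They are removed in Property 3.

Fix an integer $n\ge1$. The states of the *universal model* are the finite expressions, called *terms*, generated by the following rules.

I. $\bot$ and $\top$ are target states, with exit rewards $0$ and $n$.

II. If $X$ is a term, so is $X^+$. It earns 1 and moves to $X$.

III. If $X,Y$ are terms, so is $X\oplus Y$. It earns 0 and moves to $X$ or $Y$ with probability $\frac12$ each.

IV. If $X,Y$ are terms, so is $X\vee Y$. It earns 0 and has two actions, which move to $X$ and to $Y$.

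A stationary policy $\sigma$ assigns a number in $[0,1]$ to each of the countably many terms of type IV. These policies form a compact space in the product topology. For a fixed $\sigma$, define $v(X),p(X)\in[0,1]^n$ by

$$v_k(X)=\sup_\pi P_X^\pi\{W\ge k\},\qquad p_k(X)=P_X^\sigma\{W\ge k\},\qquad1\le k\le n.$$

Note that $v(X)$ does not depend on $\sigma$, and $p(X)$ is continuous in $\sigma$.

Write $\mathbf 0,\mathbf 1$ for the constant vectors, and let

$$\tau(y_1,\dots,y_n)=(1,y_1,\dots,y_{n-1}).$$

Let $\Omega$ be the closure of the set of all pairs $(v(X),p(X))$. By rules I–III, $\Omega$ is a compact convex set that contains $(\mathbf0,\mathbf0)$ and $(\mathbf1,\mathbf1)$ and is mapped into itself by $(v,p)\mapsto(\tau v,\tau p)$. By rule IV and compactness,

$$(v,p),(v',p')\in\Omega\ \Longrightarrow\ \big(\max\{v,v'\},\ \theta p+(1-\theta)p'\big)\in\Omega\ \text{ for some }\theta\in[0,1].\tag{10}$$

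Maxima and inequalities of vectors are coordinatewise. For $y\in[0,\infty)^n$, put $\Phi_0(y)=1$ and

$$\Phi_k(y)=\max\{v_k:(v,p)\in\Omega,\ p\le y\},\qquad1\le k\le n.$$

Thus $\Phi_k(y)$ measures how good the optimum at level $k$ can be in a state where $\sigma$ performs no better than $y$.

*Property 2.* The functions $\Phi_k$ have the following properties.

(a) Each $\Phi_k$ is concave and nondecreasing, and $\Phi_k(y+\varepsilon\mathbf1)\to\Phi_k(y)$ as $\varepsilon\downarrow0$. Also $1\ge\Phi_1\ge\dots\ge\Phi_n\ge0$, and $\Phi_k(t\mathbf1)\ge t$ for $0\le t\le1$.

(b) $\Phi_{k+1}(\tau y)\ge\Phi_k(y)$ for $0\le k<n$.

(c) Every segment $[y,y']$ contains a point $y''$ with $\Phi_k(y'')\ge\max\{\Phi_k(y),\Phi_k(y')\}$ for all $k$.

*Proof.* Part (a) holds because $\Omega$ is compact and convex, contains $(t\mathbf1,t\mathbf1)$, and satisfies $v_1\ge\dots\ge v_n$. Part (b) follows from the invariance of $\Omega$ under $\tau$.

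For (c), apply (10) repeatedly to the pairs that attain $\Phi_1(y),\dots,\Phi_n(y)$. This gives a single pair $(v,p)\in\Omega$ with $p\le y$ and $v_k=\Phi_k(y)$ for all $k$. Do the same for $y'$, and apply (10) to the two resulting pairs. ∎

The next theorem shows that all the levels must rank performance vectors in the same way. It is in the spirit of the result that consistent choice in all decision trees reveals a complete ordering [11]. Here the policy may randomize, and no consistency axiom is imposed on it.

**THEOREM 2.** *For every stationary policy $\sigma$ of the universal model, all $j,k$, and all $y,y'\in[0,\infty)^n$,*

$$\Phi_j(y)>\Phi_j(y')\ \Longrightarrow\ \Phi_k(y)\ge\Phi_k(y').$$

*Proof.* Put $F=\Phi_j$, $U=\Phi_k$, and $G=F+U$. Call a vector *positive* if all its coordinates are positive. For positive $z$, the function $t\mapsto G(tz)$ is continuous, concave, and nondecreasing on $[0,\infty)$, and it eventually equals 2. Hence it increases strictly until it reaches 2.

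We first show that, for positive $z_0,z_1$,

$$G(\mathbf0)<G(z_0)=G(z_1)<2\ \Longrightarrow\ F(z_0)=F(z_1).\tag{11}$$

Let $g=G(z_0)$. For positive $z$, let $\rho(z)>0$ be the unique number with $G(z/\rho(z))=g$. The function $\rho$ is positively homogeneous. It is superadditive because $\{G\ge g\}$ is convex. Hence it is concave.

Put $z_s=(1-s)z_0+sz_1$, $\varphi(s)=\rho(z_s)$, and $\gamma(s)=z_s/\varphi(s)$. Then $\varphi$ is concave on a neighborhood of $[0,1]$, and $\varphi(0)=\varphi(1)=1$. Write $\varphi'$ for its right derivative.

Let $0\le s<s'\le1$, and let $\ell$ be the affine function that agrees with $\varphi$ at $s$ and $s'$. Every point of the chord $[\gamma(s),\gamma(s')]$ has the form $z_t/\ell(t)$ with $t\in[s,s']$, and $1\le\ell(t)\le\varphi(t)$. Since $G$ is concave and $G(\mathbf0)\ge0$, we have $G(\kappa z)\le\kappa G(z)$ for $\kappa\ge1$. Therefore

$$G\big(z_t/\ell(t)\big)\le g\,\frac{\varphi(t)}{\ell(t)}\le g+2\big(\varphi(t)-\ell(t)\big)\le g+2(s'-s)\big(\varphi'(s)-\varphi'(s')\big).$$

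On the other hand, $F+U=g$ at both ends of the chord. By Property 2(c), some point of the chord has $G\ge g+|F(\gamma(s))-F(\gamma(s'))|$. Hence

$$|F(\gamma(s))-F(\gamma(s'))|\le2(s'-s)\big(\varphi'(s)-\varphi'(s')\big).$$

Summing over $N$ equal subintervals of $[0,1]$ gives $|F(z_0)-F(z_1)|\le2(\varphi'(0)-\varphi'(1))/N$. Letting $N\to\infty$ proves (11).

Now suppose that $F(y)>F(y')$ and $U(y)<U(y')$. After adding a small multiple of $\mathbf1$ to both vectors, we may assume that they are positive. The two strict inequalities imply that $G(y)$ and $G(y')$ lie strictly between $G(\mathbf0)$ and 2. Exchanging $(F,y)$ with $(U,y')$ if necessary, assume that $G(y)\ge G(y')$. Choose $t\in(0,1]$ with $G(ty)=G(y')$. By (11), $U(y')=U(ty)\le U(y)$, a contradiction. ∎

**COROLLARY 2.1.** *There are numbers $0=\xi_0\le\xi_1\le\dots\le\xi_n=1$ such that $\Phi_k(y)=1$ if and only if $\Phi_n(y)\ge\xi_k$. Consequently,*

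$$\Phi_n(y)\ge\xi_k\ \Longrightarrow\ \Phi_n(\tau y)\ge\xi_{k+1},\qquad0\le k<n.\tag{12}$$

*Proof.* For $k\ge1$, let $\xi_k=\inf\{\Phi_n(y):\Phi_k(y)=1\}$. Only the "if" part needs proof.

If $\Phi_n(y)=1$, then $\Phi_k(y)=1$ by Property 2(a). If $\Phi_n(y)>\xi_k$, then $\Phi_k(y)=1$ by Theorem 2. If $\Phi_n(y)=\xi_k<1$, then $\Phi_n(y+\mathbf1)=1$ and concavity give $\Phi_n(y+\varepsilon\mathbf1)>\xi_k$ for all $\varepsilon>0$. Thus $\Phi_k(y+\varepsilon\mathbf1)=1$, and we let $\varepsilon\downarrow0$.

Finally, (12) follows from Property 2(b). ∎

The next property returns from the universal model to the models of Section 2. The device of equalizing path lengths, which makes the stage number useless, also appears in [12].

*Property 3.* Let $\mathcal X$ be a finite set of terms and $0<\zeta<1$. There is a finite acyclic model, with positive running rewards and at most two actions in each state, which has states $i_X$, $X\in\mathcal X$, with the following property. To each Markov policy $\pi$ there corresponds a stationary policy $\sigma$ of the universal model such that, for all $X\in\mathcal X$ and $1\le k\le n$,

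$$V^*_{i_X}(x)=v_k(X),\qquad V_{i_X}(\pi,x)=p_k(X),\qquad k-1+\zeta\le x\le k.$$

*Proof.* Keep only the subterms of members of $\mathcal X$. Give $\bot$ and $\top$ height 0, and give any other term a height one greater than the largest height of its arguments. Let $H$ exceed all these heights. Insert chains of states with one action and zero reward, so that every transition lowers the height by exactly 1. Precede each $X\in\mathcal X$ by such a chain, starting at a new state $i_X$ of height $H$.

From any $i_X$, a state of height $h$ can be visited only at stage $H-h$. So $\pi$ acts as one stationary policy $\sigma$ from all these initial states. Finally, add $\zeta/H$ to every running reward. This adds exactly $\zeta$ to the integer return $W$. For the stated values of $x$, $W+\zeta>x$ is equivalent to $W\ge k$. ∎

## 5. THE EXACT GUARANTEE OF STATIONARY POLICIES

We keep $n$ and $\sigma$ fixed, and compare the ordering of Section 4 with the exponential utilities. Let

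$$B_j(t)=\Phi_n\big(\tau^j(t\mathbf1)\big),\qquad0\le t\le1,\quad0\le j\le n.$$

The vector $\tau^j(t\mathbf1)$ describes $j$ sure units followed by a gamble that succeeds with probability $t$. By Property 2(a), $B_j$ is concave, nondecreasing, and right continuous. Also $B_j(1)=1$ and $B_0(t)\ge t$.

**THEOREM 3.** *For every $\lambda\in\mathbb R$ and $0\le j\le n$, there is $t\in[0,1]$ such that*

$$K_\lambda(B_j(t))-K_\lambda(t)\ge j/n.$$

*Proof.* For $0\le j,k\le n$, put

$$h_j(k)=\min\{t:B_j(t)\ge\xi_k\},\qquad E_j(k)=K(\xi_k)-K(h_j(k))-\frac jn,\qquad d_k=K(\xi_k)-\frac kn.$$

It suffices to find, for each $j$, some $k$ with $E_j(k)\ge0$, and then to take $t=h_j(k)$. We use three inequalities:

$$E_0(k)\ge0,\tag{13}$$

$$E_{j+1}(k+1)\ge E_j(k)+d_{k+1}-d_k,\qquad j,k<n,\tag{14}$$

$$E_j(k)\ge\min\{E_j(k_1),E_j(k_2)\},\qquad k_1\le k\le k_2.\tag{15}$$

The first holds because $h_0(k)\le\xi_k$. The second holds because (12) gives $h_{j+1}(k+1)\le h_j(k)$.

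For the third, let $\eta$ be $j/n$ plus the right side of (15). By (5), the inequality $K(\xi)-K(h)\ge\eta$ is equivalent to

$$\xi\ge u(\eta)+e^{\lambda\eta}h,$$

which is linear in $(\xi,h)$. It holds for the pairs $(\xi_{k_1},h_j(k_1))$ and $(\xi_{k_2},h_j(k_2))$. Write $\xi_k=\theta\xi_{k_1}+(1-\theta)\xi_{k_2}$ with $\theta\in[0,1]$. The concavity of $B_j$ gives $h_j(k)\le\theta h_j(k_1)+(1-\theta)h_j(k_2)$. So the linear inequality also holds for $(\xi_k,h_j(k))$, which is (15).

Since $d_0=d_n=0$, the sequence $d$ attains its minimum at some $k_0<n$, and $d_{k_0}\le0$. We prove by induction on $j$ that $E_j(k)\ge0$ for some $k\ge k_0$.

If $j\le n-k_0$, then (13) and (14) give $E_j(k_0+j)\ge d_{k_0+j}-d_{k_0}\ge0$.

Otherwise put $j'=j-(n-k_0)$, so that $0<j'<j$ and $j'\le k_0$. By induction, $E_{j'}(k')\ge0\ge d_{k_0}$ for some $k'\ge k_0$. By (13) and (14), $E_{j'}(j')\ge d_{j'}\ge d_{k_0}$. Since $j'\le k_0\le k'$, (15) gives $E_{j'}(k_0)\ge d_{k_0}$. Applying (14) another $n-k_0$ times, we obtain

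$$E_j(n)\ge E_{j'}(k_0)+d_n-d_{k_0}\ge0.\qquad∎$$

**COROLLARY 3.1.** *If $m$ is an integer with $C(\alpha,\beta)<m/n<1$, then some term $X$ has $v_n(X)>\alpha$ and $p_{m+1}(X)<\beta$.*

*Proof.* By Property 1, choose $\alpha'\in(\alpha,1)$ and $\beta'\in(0,\beta)$ with $C(\alpha',\beta')<m/n$.

Suppose that $B_m(\beta')<\alpha'$. Raising a supporting line of $B_m$ at $\beta'$ gives an affine function

$$L(t)=\alpha'+\kappa(t-\beta')>B_m(t),\qquad0\le t\le1.$$

Then $L(0)>0$ and $L(1)>1$. Hence $\kappa>0$, and $L$ has no fixed point in $[0,1]$. We claim that there are $\lambda$ and $\eta$ with

$$L(u_\lambda(z))=u_\lambda(z+\eta),\qquad z\in\mathbb R.$$

If $\kappa=1$, take $\lambda=0$ and $\eta=\alpha'-\beta'$. Otherwise $L$ has a fixed point $t_0\notin[0,1]$, and we define $\lambda\ne0$ by $e^\lambda=1-1/t_0$. Then $u_\lambda(z)-t_0=-t_0e^{\lambda z}$, so $\eta=(\log\kappa)/\lambda$ has the required property.

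Setting $z=K_\lambda(\beta')$ shows that $\eta=K_\lambda(\alpha')-K_\lambda(\beta')<m/n$. But $B_m<L$ gives $K_\lambda(B_m(t))<K_\lambda(t)+\eta$ for all $t$, contradicting Theorem 3.

Thus $B_m(\beta')\ge\alpha'$. The $(m+1)$st coordinate of $\tau^m(\beta'\mathbf1)$ is $\beta'$, so $\Omega$ contains a pair with $v_n\ge\alpha'$ and $p_{m+1}\le\beta'$. Any term whose pair is close enough to this one is as required. ∎

We can now prove the main result.

**THEOREM 4.** *Let $0<\beta\le\alpha<1$ and $l>0$.*

I. *In every model of Section 2, some deterministic stationary policy retains the fraction $C(\alpha,\beta)$ of $l$.*

II. *For every $c>C(\alpha,\beta)$, there is a finite acyclic model, with at most two actions in each state, in which no Markov policy retains the fraction $c$ of $l$.*

*Proof.* Part I is Corollary 1.1.

For II, choose integers $m,n$ with $C(\alpha,\beta)<m/n<\min\{c,1\}$. By scaling the rewards, we may assume that $l=n$. To each term $X$ with $v_n(X)>\alpha$, associate the open set $\{\sigma:p_{m+1}(X)<\beta\}$. By Corollary 3.1, these sets cover the compact space of stationary policies. Let $\mathcal X$ be a finite set of terms that gives a subcover.

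Apply Property 3 with $0<\zeta<\min\{1,cn-m\}$. For every Markov policy $\pi$, some $X\in\mathcal X$ then satisfies

$$V^*_{i_X}(n)>\alpha,\qquad V_{i_X}(\pi,cn)\le V_{i_X}(\pi,m+\zeta)=p_{m+1}(X)<\beta.\qquad∎$$

**COROLLARY 4.1.** *If $\alpha=\beta$, no positive fraction can be retained by Markov policies in all finite models.*

**COROLLARY 4.2.** *Let $0<\varepsilon<c<1$ and $l>0$. There is a finite model in which every Markov policy $\pi$ has $V_i(\pi,cl)<V_i^*(l)-\varepsilon$ for some $i$. Thus the loss $c$ in Corollary 1.2 is the best possible.*

*Proof.* Take $\alpha=(1+\varepsilon)/2$ and $\beta=(1-\varepsilon)/2$. Then

$$K_\lambda(\alpha)-K_\lambda(\beta)=\frac2\lambda\operatorname{artanh}\Big(\varepsilon\tanh\frac\lambda2\Big)\le\varepsilon,$$

because this expression is even in $\lambda$ and artanh is convex on $[0,1)$. Hence $C(\alpha,\beta)=\varepsilon<c$, and Theorem 4 applies. ∎

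A capped policy depends on $l$. The complete stochastic order model of [1] asks for a policy that does not. The ordering property shows that, for Markov policies, this cannot be achieved with any constants.

**THEOREM 5.** *For any $0<\beta\le\alpha<1$ and $c>0$, there are a finite model and a finite set of levels such that no Markov policy retains the fraction $c$ of all these levels.*

*Proof.* Choose integers $b\ge\max\{2,2/c\}$ and $N$ with $\alpha^{N-1}<\beta$. Let $n=b^N$ and $\mathcal L=\{b,b^2,\dots,b^N\}$. We claim that for every $\sigma$ there are a term $X$ and a level $k\in\mathcal L$ with

$$v_k(X)>\alpha,\qquad p_{k/b+1}(X)<\beta.\tag{16}$$

If not, then $\Omega$ contains no pair satisfying these strict inequalities either. So, for $k\in\mathcal L$,

$$y_{k/b+1}<\beta\ \Longrightarrow\ \Phi_k(y)\le\alpha.\tag{17}$$

Let $t_k=\min\{t:\Phi_k(t\mathbf1)=1\}$. These numbers are nondecreasing in $k$, and (17) gives $\beta\le t_k\le1$ for $k\in\mathcal L$.

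Suppose that $j$ and $k=bj$ belong to $\mathcal L$, and put $y=\tau^j(\mathbf0)$. Then $\Phi_j(y)=1$ and $y_{j+1}=0$. For $t<t_j$ we have $\Phi_j(t\mathbf1)<\Phi_j(y)$. Concavity, Theorem 2, and (17) therefore give

$$t/t_k\le\Phi_k(t\mathbf1)\le\Phi_k(y)\le\alpha.$$

Hence $t_j\le\alpha t_{bj}$. It follows that $\beta\le t_b\le\alpha^{N-1}$, a contradiction.

As in Theorem 4, finitely many terms suffice in (16) for all $\sigma$. Apply Property 3 with $\zeta=\frac12$, and note that $ck\ge k/b+\zeta$ for $k\in\mathcal L$. ∎

Taking $c=1$ and $\alpha-\beta>\varepsilon$ gives a consequence for the $\varepsilon$-optimization model of [1].

**COROLLARY 5.1.** *For every $0<\varepsilon<1$, there is a finite model in which no Markov policy satisfies $V_i(\pi,x)\ge V_i^*(x)-\varepsilon$ for all $i$ and $x$.*

## 6. LOTTERIES AND PRESCRIBED INITIAL STATES

By Theorem 4, fresh randomization at each stage does not improve the guarantee. A *lottery* instead draws one deterministic stationary policy before the process starts and follows it throughout. In general this is not a Markov policy. We show that a lottery reduces the loss from $c$ to a quantity that is exponentially small in $1/c$.

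The policies in the lottery are naive planners in the sense of Strotz [13]. In each state they take the first action of a plan that would be optimal, for a certain utility, if nothing had yet been earned.

**THEOREM 6.** *For every model of Section 2 and all $l,c>0$, there are deterministic stationary policies $f_s$ and a probability distribution $\mu$ of the real parameter $s$ such that*

$$\int V_i(f_s,cl)\,\mu(ds)\ \ge\ V_i^*(l)-\frac1{e^{1/(ec)}-1},\qquad\forall i\in S.$$

*Proof.* Scale the rewards so that $cl=1$. For $s>0$, let

$$\Psi_i(s)=\sup_\pi E_i^\pi\big[(1-se^{-W})^+\big].$$

This function is convex, nonincreasing, and 1-Lipschitz, with values in $[0,1]$. Conditioning on the first transition, and using nearly optimal policies from the next state, gives

$$\Psi_i(s)=\max_{a\in A(i)}\sum_jq(j\mid i,a)\,\Psi_j\big(se^{-r(i,a)}\big),\qquad i\in S_1.\tag{18}$$

Let $f_s(i)$ be the first maximizer in a fixed ordering of $A(i)$. It is a Borel function of $s$. By (2) and induction on the level, so is $V_i(f_s,x)$.

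Let $\Psi_i'$ be the left derivative, and consider the tangent

$$T_i(s,y)=\Psi_i(s)+(y-s)\Psi_i'(s).$$

By convexity,

$$T_i(s',y)\le T_i(s,y)\le\Psi_i(y)\le1,\qquad0<s'\le s\le y.\tag{19}$$

We prove by induction on the level that

$$V_i(f_s,x)\ge T_i(s,se^x),\qquad s\ge1,\ x\ge0.\tag{20}$$

This is clear if the left side is 1. If $i\in S_0$ and $r_0(i)\le x$, then $T_i(s,se^x)\le\Psi_i(se^x)=0$.

There remains the case $i\in S_1$ with $a=f_s(i)$ and $r=r(i,a)\le x$. By (18), the function $y\mapsto\sum_jq(j\mid i,a)\Psi_j(ye^{-r})$ lies below $\Psi_i$ and touches it at $s$. Its left derivative at $s$ is therefore at least $\Psi_i'(s)$. That derivative may be computed term by term, by dominated convergence. Hence

$$T_i(s,se^x)\le\sum_jq(j\mid i,a)\,T_j(se^{-r},se^{x-r})\le\sum_jq(j\mid i,a)\,T_j(s,se^{x-r}),$$

where the second inequality is (19). The induction hypothesis and (2) now give (20).

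Put $\gamma=1/(e-1)$. For $x=1$, (20) reads $V_i(f_s,1)\ge\Psi_i(s)+s\Psi_i'(s)/\gamma$. Equivalently,

$$\gamma s^{\gamma-1}V_i(f_s,1)\ \ge\ \frac d{ds}\big[s^\gamma\Psi_i(s)\big]\qquad\text{for almost all }s\ge1.\tag{21}$$

Let $M=e^{1/(ec)}$ and $R=M^{e-1}$. Since $l=1/c$, we have $R^\gamma=M$ and $Re^{-l}=1/M$. In particular, $\Psi_i(R)\ge(1-1/M)V_i^*(l)$.

Let $\mu$ have the density $\gamma s^{\gamma-1}/(M-1)$ on $[1,R]$. Integrating (21) yields

$$\int V_i(f_s,1)\,\mu(ds)\ge\frac{M\Psi_i(R)-\Psi_i(1)}{M-1}\ge V_i^*(l)-\frac1{M-1}.\qquad∎$$

**COROLLARY 6.1.** *For each initial state $i$, some deterministic stationary policy $f$, which may depend on $i$, satisfies*

$$V_i(f,cl)\ge V_i^*(l)-\frac1{e^{1/(ec)}-1}.$$

**COROLLARY 6.2.** *If $\beta<\alpha$, then in every model some lottery retains the fraction*

$$C_0(\alpha,\beta)=\frac1{e\,\log\big(1+1/(\alpha-\beta)\big)}$$

*of a given level.*

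The exponential form of the loss cannot be improved.

**THEOREM 7.** *For every $0<c\le1$, there are a finite model, a state $i$, and a level $l$ such that every Markov policy $\pi$, and hence every lottery, satisfies*

$$V_i(\pi,cl)\le V_i^*(l)-\frac c2\,2^{-1/c}.$$

*Proof.* Let $n=\lfloor1/c\rfloor+1\ge2$. Define terms by $Z_0=J_0=\bot$ and

$$Z_t=\top\oplus Z_{t-1},\qquad J_t=J_{t-1}^+\vee Z_t\quad(1\le t<n),\qquad J_n=J_{n-1}^+.$$

The gamble $Z_t$ pays $n$ with probability $1-2^{-t}$, and pays 0 otherwise. From $J_n$, the return $n$ can be obtained surely. Therefore

$$\sum_{t=1}^n\big(1-v_n(J_t)\big)\le\sum_{t=1}^{n-1}2^{-t}=1-2^{1-n}.\tag{22}$$

Let $\sigma_t$ be the probability that a stationary policy chooses $Z_t$ at $J_t$, and put $\sigma_0=1$, $\sigma_n=0$. Then

$$1-p_2(J_t)=\sigma_t2^{-t}+(1-\sigma_t)\sigma_{t-1}2^{1-t}\ \ge\ \sigma_{t-1}2^{1-t}-\sigma_t2^{-t},$$

since the difference of the two sides is $2^{1-t}\sigma_t(1-\sigma_{t-1})$. The right side telescopes, and so

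$$\sum_{t=1}^n\big(1-p_2(J_t)\big)\ge1.\tag{23}$$

Apply Property 3 to $\{J_1,\dots,J_n\}$, with $0<2\zeta<\min\{1,cn-1\}$. Add a state $i$ that earns $\zeta$ and moves to each $i_{J_t}$ with probability $1/n$. For $l=n$ and any Markov policy $\pi$, (22) and (23) give

$$V_i^*(l)-V_i(\pi,cl)\ge\frac1n\sum_{t=1}^n\big(v_n(J_t)-p_2(J_t)\big)\ge\frac{2^{1-n}}n\ge\frac c2\,2^{-1/c}.\qquad∎$$

Suppose, therefore, that a small loss $\varepsilon$ of probability is acceptable. One stationary policy serving all initial states can guarantee exactly the fraction $\varepsilon$ of the level. For a lottery, or for a prescribed initial state, the best fraction lies between

$$\frac{1/e-o(1)}{\log(1/\varepsilon)}\qquad\text{and}\qquad\frac{\log2+o(1)}{\log(1/\varepsilon)},\qquad\varepsilon\to0.$$

These bounds differ asymptotically by a factor less than 2. We have not determined the exact constant.

## 7. COMPUTATION FOR FINITE MODELS AND NUMERICAL EXAMPLES

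The algorithm of [1] computes $V^*$ by passing through its successive jumps below $l$. A capped policy can be found without computing $V^*$.

**THEOREM 8.** *If $S$ is finite, a capped policy for $(l,\lambda)$ can be found by solving at most $|S_1|$ linear programs. Each has at most $|S_1|$ nonnegative variables and $\sum_{i\in S_1}|A(i)|$ inequality constraints.*

*Proof.* The values of $w$ on $S_0$ are fixed by (6). We maintain a set $N\subseteq S_1$ and a vector $w$ with $w=Qw<1$ on $N$ and $w=1$ on $S_1-N$. Initially $N=\varnothing$.

Let $N'=\{i\in S_1:Qw(i)<1\}$, which contains $N$. If $N'=N$, then $w$ solves (6). Otherwise minimize $\sum_{i\in N'}w'(i)$ subject to

$$w'(i)\ge0,\qquad w'(i)\ge Q_aw'(i),\qquad i\in N',\ a\in A(i),$$

with $w'=w$ outside $N'$.

The vector $w$ is feasible. Since each $Q_a$ is monotone, the minimum of two feasible vectors is feasible. Hence the optimal $w'$ is the least feasible vector, and $w'\le w$. If $w'(i)>Qw'(i)$ for some $i\in N'$, that coordinate could be lowered. Therefore $w'=Qw'\le Qw<1$ on $N'$, and we continue with $(N',w')$. The set $N$ can grow at most $|S_1|$ times. ∎

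**EXAMPLE 1.** Let the required reliability be $\beta=0.95$. Table I gives rounded values of the exact fraction $C$, of a maximizing $\lambda$, and of the fraction $C_0$ guaranteed by the lottery of Corollary 6.2.

TABLE I. Guaranteed Fractions of the Level for $\beta=0.95$

| $\alpha$ | 0.951 | 0.96 | 0.98 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| $C(\alpha,\beta)$ | 0.0037 | 0.040 | 0.151 | 0.245 | 0.469 |
| $\lambda$ | −4.2 | −4.3 | −4.8 | −5.3 | −7.0 |
| $C_0(\alpha,\beta)$ | 0.053 | 0.080 | 0.104 | 0.113 | 0.120 |

For instance, every model has a fixed table that exceeds $0.24\,l$ with probability at least 0.95 from each state where $l$ can be exceeded with probability 0.99. In some finite models, no Markov policy does the same for $0.25\,l$. The lottery gives the stronger guarantee when the margin $\alpha-\beta$ is small.

## 8. SUMMARY

This paper compares stationary policies with optimal history-dependent policies for the first arrival return, in countable models with finite action sets, running rewards bounded away from zero, and nonnegative exit rewards. When one policy must serve all initial states, the fraction of a given level that can always be retained is exactly $C(\alpha,\beta)$. It is attained by a deterministic policy derived from a capped exponential utility. Neither randomization at each stage nor knowledge of the stage number improves it, and Markov policies cannot guarantee any positive fraction at all levels simultaneously.

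With a prescribed initial state or an initial lottery, the worst loss of probability at the fraction $c$ falls from $c$ to $\exp(-\Theta(1/c))$ as $c\to0$. Two questions remain open: the exact constant in this exponent, and the size of the extremal models of Theorem 4, which were obtained by compactness.
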